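# A single equilibrium in the complex phase of random non-gradient dynamics with heterogeneous relaxation rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ degrees of freedom with positive relaxation rates, coupled by a stationary Gaussian field. Lacroix-A-Chez-Toine and Fyodorov obtained the annealed complexities of this model from the covariances of the field and its Jacobian at one point. We ask what these data imply for a typical realisation when the spatial correlations are otherwise free and may depend on $N$.

For any rates and any realisable Jacobian covariance, we construct a smooth field that has the same mean number of equilibria of every index, yet has exactly one equilibrium with probability arbitrarily close to one. Our other results assume the zero-range covariance and a convergent rate spectrum, such as a power law. Throughout the complex phase, off the gradient line, the field can be chosen isotropic with its only equilibrium typically unstable. In the fully non-reciprocal case, every value between zero and the annealed complexity occurs as a quenched complexity. Finally, for fully non-reciprocal sums of $N^\kappa$ ridge functions with generic directions and widely separated scales, we locate the threshold. The quenched and annealed complexities agree for $1<\kappa<3$, while for $\kappa>3$ and rates bounded away from zero the equilibrium is typically unique.

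## 1. Introduction and definition of the model

Large interacting systems are often modelled by the equations
$$\partial_t x_i=-\mu_ix_i+f_i(x),\qquad i=1,\dots,N,\tag{1}$$
where the $\mu_i>0$ are relaxation rates and $f$ is a random field. Two basic quantities are the number $\mathcal N_{\rm tot}$ of equilibria and the number $\mathcal N_{\rm st}$ of stable ones.

The linear problem goes back to May [1]. For nonlinear fields and equal rates, the means of these two numbers were computed in [2,3]. Heterogeneous rates were treated for gradient fields in [4], and for non-gradient fields by Lacroix-A-Chez-Toine and Fyodorov [5]. Under a self-averaging hypothesis, they found a complex phase where the mean of $\mathcal N_{\rm tot}$ grows exponentially, and within it a region where the mean of $\mathcal N_{\rm st}$ does too. A distinctive feature of [5] is that the field is specified only through its covariances at one point. This allowed its authors to include the wave scattering problem of Spivak and Zyuzin [6].

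Less is known about typical counts. Kivimae [7] proved concentration around the mean for a class of spherical models, and Kent-Dobias [8] found spherical landscapes where the mean is atypical. The closest work is the replica computation of Lacroix-A-Chez-Toine, Le Doussal and Ros [9] for (1), with a covariance profile that is fixed as $N\to\infty$. It predicts that a gradient component makes the typical count exponentially smaller than the mean. It also predicts that the mean locates the complex phase correctly, and that it gives the typical growth rate in the fully non-reciprocal case.

We have two goals:

- (i) to show that the hypotheses of [5] allow a typical realisation to have a single equilibrium anywhere in the complex phase;
- (ii) to find, in a family of fully non-reciprocal fields, how many length scales this requires.

Our fields are random analogues of the Takagi function, whose level sets are almost all finite [10] although their mean size is infinite [11]. High-dimensional multiscale landscapes were studied in [12]. We also borrow the link between conditioned matrix Brownian motion and Wishart processes [14], and the size-biasing of branching processes [15].

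### 1.1 Definition of the model

Angular brackets denote expectation. We call a field $f:\mathbb R^N\to\mathbb R^N$ *admissible* if it is smooth, centred, stationary and Gaussian and if, as in [5], at each point
$$\langle f_if_j\rangle=a\delta_{ij},\qquad\langle f_i\,\partial_jf_k\rangle=0,\qquad\langle\partial_if_j\,\partial_kf_l\rangle=\frac cN\,C_{ijkl}.\tag{2}$$
The zero-range tensor is
$$C_{ijkl}(\tau)=\delta_{ik}\delta_{jl}+\tau(\delta_{il}\delta_{jk}+\delta_{ij}\delta_{kl}),\qquad 0\le\tau\le1.$$
Here $\tau=1$ is the gradient case and $\tau=0$ the fully non-reciprocal one.

Put $D={\rm diag}(\mu_i)$ and $F(x)=Dx-f(x)$. The *index* of an equilibrium is the number of eigenvalues of its Jacobian $\nabla F$ with negative real part. By the Kac–Rice formula, the mean number of equilibria of each index depends only on $D$ and (2).

For statements about $N\to\infty$ we assume
$$N^{-C}\le\mu_i\le C,\qquad\frac1N\sum_i\delta_{\mu_i}\to n_\mu,\qquad\frac1N\sum_i\ln\mu_i\to\int\ln\lambda\,dn_\mu>-\infty.\tag{H}$$
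This covers the power laws $\mu_k=\mu(k/N)^{1/\eta}$. The annealed total complexity of [5] can be written as
$$\Xi_{\rm tot}(c)=\frac12\sup_{y\ge0}\Big[\int\ln(1+y/\lambda^2)\,dn_\mu-\frac yc\Big].$$
It is positive exactly in the complex phase $c>c_t=(\int\lambda^{-2}dn_\mu)^{-1}$. The *quenched complexity* is the limit in probability of $N^{-1}\ln\mathcal N_{\rm tot}$, when it exists.

We write $\|\cdot\|$ and $\|\cdot\|_2$ for the operator and Hilbert–Schmidt norms. The positive constants $b,C$ may change from line to line. "With high probability" means with probability tending to one as $N\to\infty$.

**Remark 1.** The number of length scales in our fields grows with $N$. This is allowed by (2) but lies outside the setting of [9], so there is no conflict with the predictions made there.

Section 2 states the results. Section 3 constructs the fields with one equilibrium, Section 4 establishes the threshold, and Section 5 concludes. The appendices prove the auxiliary results on determinants and on a branching process.

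## 2. Summary of the main results

### 2.1 Random matrix results

Let $A$ be a real $N\times N$ matrix, and let $B$ have independent centred Gaussian rows of covariance $\Sigma\ge0$. Define
$$\Psi(A,\Sigma)=\tfrac12\ln\langle\det(A+B)^2\rangle,\qquad\Psi_t(A)=\Psi(A,tI/N),\qquad\Gamma_t(A)=\Psi_t(A)-\ln|\det A|.$$

**Proposition 1.** *We have*
$$e^{2\Psi(A,\Sigma)}=\int_0^\infty e^{-u}\det(A^TA+u\Sigma)\,du.\tag{3}$$
*The function $\Psi_t$ is $\sqrt{N/t}$-Lipschitz for $\|\cdot\|_2$. For invertible $A$ and all $x>0$, with an absolute constant $C$,*
$$P\big(|\det(A+B)|\le x\,e^{\Psi(A,\Sigma)}\big)\le CN^{3/2}x^{1/8}.\tag{4}$$

The proof is in Appendix A. Formula (3) is known; see Touboul [13, Theorem 6], where the determinant is also shown to be typically at least $e^{\Psi-CN^{2/3}}$. We need the polynomial precision of (4).

By (3), $\Psi$ increases with $\Sigma$, and $\Gamma_t$ is nonnegative and convex in $\ln t$. Under (H), Laplace's method gives $\Gamma_t(D)/N\to\Xi_{\rm tot}(t)$. By (4), the ratio $M=\det(A+B)/\det A$ satisfies
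$$\big\langle|M|\,;\,|M|\le e^{E/10}\big\rangle\le CN^{3/2}e^{-E/80}\qquad\text{whenever }\ \Psi(A,\Sigma)-\ln|\det A|\ge E.\tag{5}$$

### 2.2 Typical numbers of equilibria

*Total number.* Let $g_1,g_2,\dots$ be independent copies of an admissible field $g$, and set
$$f(x)=\frac1{\sqrt K}\sum_{j=1}^K\ell_j\,g_j(x/\ell_j),\qquad\ell_j=2^{-j}\ell_0.\tag{6}$$
We choose $\ell_0$ so that $\sum_{j=1}^K\ell_j^2=K$. Then $f$ and $g$ have the same covariances (2).

**Theorem 1.** *Fix $N$, positive rates and an admissible field $g$ with any tensor $C_{ijkl}$. For every $K$, the field (6) has the same mean number of equilibria of each index as $g$. Nevertheless,*
$$\lim_{K\to\infty}P(\mathcal N_{\rm tot}=1)=1.$$

*Stable equilibria.* If $g$ is a gradient, the only equilibrium is the global minimum of the potential and is therefore stable. An arbitrarily small non-gradient part can reverse this.

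**Theorem 2.** *Assume (H), $0\le\tau<1$ and $c>c_t$. There are isotropic admissible fields with strength $c$ and tensor $C(\tau)$ for which, with high probability, (1) has exactly one equilibrium, and its index is positive.*

Thus $\mathcal N_{\rm st}=0$ can be typical at every point with $\tau<1$ of the region where [5] finds exponentially many stable equilibria on average.

*Number of scales.* Fix a smooth centred stationary Gaussian process $\gamma$ on $\mathbb R$ with compactly supported covariance and $\langle\gamma^2\rangle=\langle\gamma'^2\rangle=1$. Let $\boldsymbol\gamma_1,\dots,\boldsymbol\gamma_K:\mathbb R\to\mathbb R^N$ have independent copies of $\gamma$ as their components. Consider the sum of ridge functions
$$f(x)=\sum_{k=1}^K\ell_k\,\boldsymbol\gamma_k(w_k\cdot x/\ell_k),\qquad\sum_{k=1}^Kw_kw_k^T=\frac cN\,I.\tag{7}$$
For each fixed *frame* $(w_k)$, this field is admissible with tensor $C(0)$. We take the $w_k$ to be $\sqrt{c/N}$ times the rows of a Haar-distributed $K\times N$ matrix with orthonormal columns.

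The scales are *well separated* if each $\ell_k$ is small enough given the previous ones, as specified in Lemma 1. A common rescaling then gives any prescribed $a$ without changing the counts.

**Theorem 3.** *Assume (H). Let $f$ be given by (7), with $K=\lceil N^\kappa\rceil$, $\kappa>1$, and well separated scales.*

*(a) With $\mu_{\min}=\min_i\mu_i$,*
$$P(\mathcal N_{\rm tot}>1)\le\frac C{\mu_{\min}}\sqrt{\frac{N^3}K}+o(1).$$

*(b) If $\kappa<3$, the quenched complexity equals $\Xi_{\rm tot}(c)$.*

For $c>c_t$ and rates bounded away from zero, the typical count therefore drops from $e^{N\Xi_{\rm tot}+o(N)}$ to $1$ as $\kappa$ crosses $3$. The probabilities include the choice of frame. By Markov's inequality, the limiting statements also hold for most fixed frames.

**Corollary 4.** *Assume (H). The quenched complexities of sequences of admissible fields with strength $c$ and tensor $C(0)$ fill exactly the interval $[0,\Xi_{\rm tot}(c)]$.*

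## 3. Derivation of uniqueness and instability for dyadic superpositions

### 3.1 Total number of equilibria

We first recall the form of the Kac–Rice formula that we need. Let $F(x)=Ax-f(x)$, with $A$ invertible and $f$ smooth, centred, stationary and Gaussian.

Almost surely $f(x)=O(\ln|x|)$ at infinity, so $F$ is proper and has degree ${\rm sign}\det A$. The map $F(\cdot+A^{-1}y)-y$ has the law of $F$ for every $y$. By Sard's theorem, $0$ is thus almost surely a regular value. For any functional $\Phi\ge0$,
$$\Big\langle\sum_{F(x)=0}\Phi\big(F(x+\cdot)\big)\Big\rangle=\Big\langle\Big|\frac{\det\nabla F(0)}{\det A}\Big|\,\Phi\big(F-F(0)\big)\Big\rangle.\tag{8}$$
Indeed, the mean of $\sum_{F(x)=y}\Phi(F(x+\cdot)-y)$ does not depend on $y$. Integrating it against a probability density in $y$, and using the area formula and stationarity, gives (8). The same proof allows $\Phi$ to depend on further jointly stationary fields.

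Counting zeros with signs in (8) yields
$$\langle\det(A-\nabla f(0))\rangle=\det A,\tag{9}$$
and this extends to singular $A$ by continuity.

**Proof of Theorem 1.** The equality of the means follows from (8).

Using independent Brownian bridges, interpolate the matrices
$$J_{k/K}=D-K^{-1/2}\sum_{j\le k}\nabla g_j(0)$$
to a matrix Brownian motion $(J_t)_{0\le t\le1}$. Its law does not depend on $K$. By (9), $M_t=\det J_t/\det D$ is a martingale. Let $T$ be its first zero. By optional stopping,
$$Q=M_1\mathbf 1_{T>1}\,P$$
is a probability measure. For every event $\mathcal E$,
$$Q(\mathcal E)\le\langle M_1^2\rangle^{1/2}P(\mathcal E)^{1/2}.\tag{10}$$

Let $\mathcal U$ be the event that $F(v)\neq F(0)$ for all $v\ne0$. By (8), for every set $\mathcal B$ of matrices,
$$P(\mathcal N_{\rm tot}=1,\text{ Jacobian in }\mathcal B)=\langle|M_1|\,;\,\mathcal U,\,J_1\in\mathcal B\rangle\ge Q(\mathcal U,\,J_1\in\mathcal B).\tag{11}$$
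It remains to show that $Q(\mathcal U)\to1$. The seminorms
$$R_j=\sup_{0<|u|\le1}\frac{|g_j(u)-g_j(0)-\nabla g_j(0)u|}{|u|^2}+\sup_{|u|\ge1}\frac{|g_j(u)-g_j(0)|}{|u|^{1/2}}$$
are almost surely finite, so they have Gaussian tails by Fernique's theorem. Given $v\ne0$, let $k$ be the number of indices $1\le j\le K$ with $\ell_j\ge|v|$. Then
$$\frac{|F(v)-F(0)-J_{k/K}v|}{|v|}\le\frac{\max_jR_j}{\sqrt K}\Big[\sum_{j\le k}\frac{|v|}{\ell_j}+\sum_{j>k}\sqrt{\frac{\ell_j}{|v|}}\Big]\le\frac{6\max_jR_j}{\sqrt K}.$$
Hence $\mathcal U$ holds whenever the right side is less than $\min_t\|J_t^{-1}\|^{-1}$. Under $Q$ this minimum is almost surely positive, and its law does not depend on $K$. The right side tends to zero in $P$-probability, and by (10) also in $Q$-probability. ∎

### 3.2 Stability of the equilibrium

**Proof of Theorem 2.** Put $c_1=\tau c$ and $c_2=(1-\tau)c$. We use (6) with $2K$ independent terms, keeping the prefactor $K^{-1/2}$:

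- for $j\le K$, $g_j$ is the gradient of a potential with covariance $\frac{c_1}Ne^{-|x-y|^2/2}$;
- for $j>K$, $g_j$ has independent components with covariance $\frac{c_2}Ne^{-|x-y|^2/2}$.

The sum is isotropic and admissible, with strength $c$ and tensor $C(\tau)$.

The preceding proof applies unchanged. After a change of time, the matrix process runs over $[0,c]$. For $t\le c_1$ it is
$$J_t=D-W_t+\xi_tI.$$
Here $W_t$ is a symmetric matrix Brownian motion with entry variances $(1+\delta_{ij})t/N$, and $\xi_t$ is an independent Brownian motion with variance $t/N$. Writing $H=J_{c_1}$, we have $J_c=H-B$, where $B$ has independent entries of variance $c_2/N$.

By (11), with $K$ chosen large for each $N$, it suffices to show that $Q(\mathcal S)\to0$, where $\mathcal S$ is the event that $J_c$ has index zero. By (H), $\langle M_c^2\rangle\le e^{CN}$. Thus (10) transfers to $Q$ any estimate that fails with $P$-probability at most $e^{-C'N}$, for $C'$ large.

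*Step 1: the drift of $\xi$.* Under $Q$, the matrix $J_t$ is positive definite for $t\le c_1$. Let $G_t(z)=N^{-1}{\rm Tr}(J_t+z)^{-1}$. By Girsanov's theorem,
$$\xi_t=\int_0^tG_s(0)\,ds+\beta_t,$$
where $\beta$ is a $Q$-Brownian motion with variance $t/N$.

For $z>0$, (9) shows that $Z_t=\det(J_t+z)/\det J_t\ge1$ is a $Q$-local martingale. The noise $\xi$ alone contributes $N(G_t(0)-G_t(z))^2dt$ to the quadratic variation of $\ln Z$. Itô's formula and Fatou's lemma give
$$\Big\langle\frac{\ln Z_{c_1}}N+\frac12\int_0^{c_1}\big(G_t(0)-G_t(z)\big)^2dt\Big\rangle_Q\le\frac{\ln Z_0}N\longrightarrow\omega(z):=\int\ln(1+z/\lambda)\,dn_\mu.\tag{12}$$
By (H), $\omega(z)\to0$ as $z\to0$.

*Step 2: an upper bound on $\xi$.* Define $m(u)=\int(\lambda+u)^{-1}dn_\mu$ and $\zeta_t(u)=u+tm(u)$. We use the following facts [16,17]. The empirical spectral measure of $D-W_t$ converges to a measure $\rho_t$. If $u>0$ and $t|m'(u)|<1$, then the support of $\rho_t$ lies in $(-\zeta_t(u),\infty)$ and
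$$\int\frac{d\rho_t(\lambda)}{\lambda+\zeta_t(u)}=m(u).\tag{13}$$
Fixed deviations of the empirical measure have probability at most $e^{-bN^2}$ by Gaussian concentration. The convergence therefore also holds under $Q$.

Since $c>\max(c_t,c_1)$, we can choose $0<u_1<u_2$ with $c_1|m'(u_1)|<1<c|m'(u_2)|$. Let $\lambda_i$ be the eigenvalues of $D-W_t$. When $\xi_t\ge\zeta_t(u_1)$,
$$G_t(z)\le\frac1N\sum_i\frac1{(\lambda_i+\zeta_t(u_1))^++z}.$$
The right side is bounded by $1/z$, and its limit is at most $m(u_1)=\partial_t\zeta_t(u_1)$.

Integrate the drift from the last time at which $\xi_t\le\zeta_t(u_1)$. Bounded convergence and (12) give
$$\limsup_N\big\langle(\xi_{c_1}-\zeta_{c_1}(u_1))^+\big\rangle_Q\le\sqrt{2c_1\omega(z)}.$$
As $z$ is arbitrary, the left side is zero.

*Step 3: the determinant grows in the second stage.* Put $\Delta=\frac12(\zeta_{c_1}(u_2)-\zeta_{c_1}(u_1))>0$. With high $Q$-probability, the eigenvalues $h_i$ of $H$ satisfy $\Delta<h_i+\Delta\le\lambda_i+\zeta_{c_1}(u_2)$. Differentiating (13), we obtain for some $\alpha>0$
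$$\frac1N\sum_i\frac1{h_i^2+\Delta^2}\ge\frac{|m'(u_2)|}{1-c_1|m'(u_2)|}-o(1)\ge\frac{1+\alpha}{c_2}.$$
Thus $\sum_i\ln(1+y/h_i^2)\ge(1+\alpha)Ny/c_2$ for $0\le y\le\Delta^2$. By (3), $\Gamma_{c_2}(H)\ge b_0N$ for a constant $b_0>0$. Applying (5) conditionally on the first stage gives, with high $Q$-probability,
$$\det J_c\ge e^{b_0N/10}\det H.\tag{14}$$

*Step 4: stability prevents this growth.* Choose $\Lambda$ so large that $\|H\|,\|B\|\le\Lambda$ with high probability under both $P$ and $Q$. Put
$$\phi(z)=\frac1N{\rm Tr}\ln(J_c+z)-\frac1N{\rm Tr}\ln(H+z).$$
For large real $z$, (3) gives $\Gamma_{c_2}(H+z)=O(1)$. By (4) and Markov's inequality, $\phi(z)\to0$ in $P$-probability, uniformly over $\|H\|\le\Lambda$. On the set $\|B\|\le\Lambda$, the function $\phi(z)$ is $CN^{-1/2}$-Lipschitz in $B$. Gaussian concentration for a Lipschitz extension then shows that $\phi(z)\to0$ in $Q$-probability too.

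On $\mathcal S$, with these norm bounds, $\phi$ belongs to a fixed locally bounded family of holomorphic functions on ${\rm Re}\,z>0$. By Vitali's theorem, $\phi(z)\mathbf 1_{\mathcal S}\to0$ in $Q$-probability for every $z>0$.

On $\mathcal S$ we also have $\det J_c\le\det(J_c+z)$. Together with (14), this forces $\ln Z_{c_1}\ge b_0N/20$, outside an event of vanishing $Q$-probability. By (12),
$$\limsup_NQ(\mathcal S)\le20\,\omega(z)/b_0.$$
Letting $z\to0$ completes the proof. ∎

## 4. Analysis of the threshold in the number of scales

### 4.1 Reduction to a branching process

Adding a much finer term to (7) replaces each equilibrium by the solutions of a scalar equation. This leads to a branching process whose types are invertible matrices.

An individual of type $A$ in generation $k-1$ receives its own independent copy $\boldsymbol\gamma$ of $\boldsymbol\gamma_k$. Put $r=A^{-T}w_k$ and $\theta=|r|$. Its children have the types
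$$A'=A-\boldsymbol\gamma'(u)w_k^T,\qquad\text{where }\ u=r\cdot\boldsymbol\gamma(u).$$
The process $r\cdot\boldsymbol\gamma$ has the law of $\theta\gamma$. The number $\nu$ of children is odd, so no line dies out. An only child has $\det A'/\det A>0$. Let $\mathcal Z_k$ be the size of generation $k$.

By (8) in dimension one, the mean offspring measure is the law of $A-\chi w_k^T$ weighted by $|1-r\cdot\chi|$, where $\chi$ is a standard Gaussian vector. For an initial type $A$, put
$$J_k=A-\sum_{j\le k}\chi_jw_j^T,\qquad M_k=\frac{\det J_k}{\det A},\qquad S_k=\sum_{j\le k}w_jw_j^T.$$
Iteration gives, for a fixed frame,
$$\Big\langle\sum_{\text{generation }k}\Phi(\text{ancestral types})\Big\rangle=\big\langle|M_k|\,\Phi(J_0,\dots,J_k)\big\rangle.\tag{15}$$

The next three lemmas are proved in Appendix B.

**Lemma 1.** *Let $K>2N$. If each $\ell_k$ is small enough given the previous ones, then the law of $\mathcal N_{\rm tot}$ is within $1/N$ in total variation of the law of $\mathcal Z_K$ started from $D$.*

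**Lemma 2.** *For one reproduction:*

1. *$\langle\nu\,;\,\nu>1\rangle\le9\theta^4$;*
2. *for each $\theta_0>0$, $P(\nu>1)$ is bounded away from zero on $\theta\ge\theta_0$;*
3. *$\langle\det A'/\det A\,;\,\nu=1\rangle\le1+C\min(\theta^2,1)$.*

**Lemma 3.** *Let $N\ge2$. For every initial type and all fixed $w_1,\dots,w_n$, with $C$ depending only on $\gamma$,*
$$P\big(\mathcal Z_n\ge(Nn)^{-C}\langle M_n^2\rangle^{1/2}\big)\ge(Nn)^{-C}.$$

We need two properties of the frame. Put $\epsilon^2=c/(NK)$, and call the frame *regular* if, for all $k$,
$$\|S_k-k\epsilon^2I\|\le C\epsilon^2(\sqrt{kN}+N),\qquad|w_k|^2\le CN\epsilon^2.\tag{16}$$

First, the frame is regular with high probability. To see this, write $w_k=\sqrt{c/N}\,(X^TX)^{-1/2}X_k$, where the $X_k$ are the rows of a standard Gaussian $K\times N$ matrix $X$. Then use the fact that the singular values of a standard Gaussian $k\times N$ matrix lie within $2\sqrt N$ of $\sqrt k$, except with probability $2e^{-N/2}$ [18, Theorem II.13].

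Second, given $w_1,\dots,w_k$, invariance under rotations of the remaining rows gives
$$w_{k+1}\overset{\rm law}=(cI/N-S_k)^{1/2}v,\tag{17}$$
where $v$ consists of $N$ coordinates of a uniform unit vector in $\mathbb R^{K-k}$. This holds for $K-k\ge N$.

### 4.2 Many scales: the equilibrium is unique

**Proof of Theorem 3(a).** Fix a regular frame. Let $Y_0$ be $D$ with two zero rows appended, and let $Y_k=Y_{k-1}-\tilde\chi_kw_k^T$, with independent standard Gaussian vectors $\tilde\chi_k\in\mathbb R^{N+2}$. We couple the Gram matrix $A^TA$ along an unbranched line with $Y_k^TY_k$. By rotation invariance, both transitions depend only on the current Gram matrix.

Choose a basis whose last vector is parallel to $w_k$, so that only the last column moves. Its inner products with the other columns receive the same Gaussian increment in both transitions. Independently, its distance to their span changes from $d$ to $d'$, in units of $|w_k|$. With $\varphi$ the standard normal density, $d'$ has density
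$$\frac{d'}d\big[\varphi(d'-d)\pm\varphi(d'+d)\big].$$
The plus sign gives the mean offspring measure. The minus sign gives the transition of $Y$, for which the distance is measured in three dimensions.

The mean offspring measure thus dominates the transition of $Y$. It also dominates the sub-probability law of an only child, with excess mass $\langle\nu;\nu>1\rangle$. A maximal coupling at each step and Lemma 2 therefore give
$$P(\mathcal Z_K>1\text{ or the coupling fails})\le9\sum_{k=1}^K\langle\min(1,\theta_k^4)\rangle,\qquad\theta_k^2=w_k^T(Y_{k-1}^TY_{k-1})^{-1}w_k.$$

Let $k_0=\lfloor bK\mu_{\min}^2\rfloor$ with $b$ small. We may assume $k_0\ge N^3$, since otherwise the claim is trivial.

For $k\le k_0$, (16) gives $\|Y_{k-1}-Y_0\|\le\mu_{\min}/2$, except with probability $e^{-N}$. In that case $\theta_k^2\le C/k_0$. These terms sum to $o(1)$.

For $k>k_0$, we have $S_{k-1}\ge\frac12k\epsilon^2I$. Hence $Y_{k-1}$ has an independent summand whose entries are independent with variance $k\epsilon^2/2$. In the basis above, $|w_k|/\theta_k$ is the distance from the last column to a subspace of codimension three. Conditioning on everything except the last column of that summand gives
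$$P(\theta_k>x)\le C(N/k)^{3/2}x^{-3}.$$
These terms sum to at most $CN^{3/2}k_0^{-1/2}$. Lemma 1 completes the proof. ∎

### 4.3 Few scales: the annealed complexity is attained

By Lemma 1, Theorem 3(b) is the case $A=D$ of the following statement.

**Proposition 2.** *Let $1<\kappa<3$. Suppose that the initial types satisfy $\Gamma_t(A)/N\to\Xi(t)<\infty$ for all $t>0$, with $\Xi(0+)=0$. Then $N^{-1}\ln\mathcal Z_K\to\Xi(c)$ in probability.*

Since $\kappa<3$, we can choose $p\in(1,2)$ and $0<\delta<\min(\frac18,\frac{\kappa-1}2)$ with
$$\kappa p/2-(1-2\delta)(1+p/2)<-\delta.\tag{18}$$
Put $h=N^{-\delta}$, $n=\lceil Kh/c\rceil$ and $E=N^{1-2\delta}$. The key point is that a line cannot gain a factor $e^{E/10}$ in its determinant within $n$ steps without branching.

**Lemma 4.** *Fix $\beta<1$ and let $k+n\le\beta K$. Condition on $w_1,\dots,w_k$ and on the generations up to $k$. Suppose that an individual of generation $k$ has type $A_k$ with $\Gamma_{h/2}(A_k)\ge E$. For large $N$, the probability that the frame is regular and this individual has only one descendant in generation $k+n$ is at most $N^{-\delta}$.*

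**Proof.** Let $\mathcal A_j$ be the event that the line is unbranched up to generation $j$ and that (16) holds up to index $j$. On $\mathcal A_j$, let $A_j$ be the current type and put $q_j=\min(\epsilon\|A_j^{-1}\|_2,1)$.

Consider one step, conditionally on the past and averaged over $w_{j+1}$. Write $R=A_j^{-1}$ and $q=q_j$. By (16) and (17),
$$\tfrac12\epsilon^2\|R\|_2^2\le\langle\theta^2\rangle\le2\epsilon^2\|R\|_2^2,\qquad\langle\theta^4\rangle\le3\langle\theta^2\rangle^2.\tag{19}$$
We claim that
$$\langle q_{j+1}^p\,;\,\nu=1\rangle+C\,P(\nu>1)\ge q^p+bq^{p+2}.\tag{20}$$

Suppose first that $q$ is small. Put $M=1-r\cdot\chi$, $U=R\chi r^T$ and $y=\|U\|_2/\|R\|_2$. The inverse of $A_j-\chi w_{j+1}^T$ is $R+U/M$. The event $\mathcal G=\{y\le\frac14,\ |r\cdot\chi|\le\frac12\}$ is invariant under $\chi\to-\chi$. By (19),
$$P(\mathcal G^c)\le Cq^4,\qquad\langle y^2;\mathcal G\rangle\ge\tfrac12q^2-Cq^4.$$
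The Hessian of $\|\cdot\|_2^p$ is at least $p(p-1)\|\cdot\|_2^{p-2}$. On $\mathcal G$, Taylor's formula therefore gives
$$M\,\|R+U/M\|_2^p\ge\|R\|_2^p\Big(1-r\cdot\chi+p\,\frac{{\rm Tr}\,R^TU}{\|R\|_2^2}+by^2\Big).$$
The two middle terms are odd in $\chi$. Using (15) for one step, and removing the families with $\nu>1$ by Lemma 2, we get
$$\langle q_{j+1}^p\,;\,\nu=1\rangle\ge q^p(1+bq^2-Cq^4)-Cq^4.$$
As $p<2$, this proves (20) for $q\le q_*$, with $q_*$ a small constant.

For $q>q_*$, (19) and the Paley–Zygmund inequality give $P(\theta\ge q_*/2)\ge1/12$. By Lemma 2, $P(\nu>1)$ is then bounded away from zero, and (20) holds with a large $C$.

Summing (20) over the steps, and using that the events $\mathcal A_j\setminus\mathcal A_{j+1}$ are disjoint, gives
$$\sum_{j=k}^{k+n-1}\langle q_j^{p+2}\,;\,\mathcal A_j\rangle\le C.\tag{21}$$

Now put $L=\det A_{k+n}/\det A_k$. A regular frame has $S_{k+n}-S_k\ge\frac h{2N}I$. By (15) and (5), the event in the lemma implies $L>e^{E/10}$, up to probability $CN^{3/2}e^{-E/80}$.

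On the other hand, the third part of Lemma 2 and (19) give
$$\Big\langle L\exp\Big(-C\sum_{j=k}^{k+n-1}q_j^2\Big)\,;\,\mathcal A_{k+n}\Big\rangle\le1.$$
Up to a further probability $e^{-E/20}$, we therefore have $\sum_jq_j^2\ge bE$. By Hölder's inequality, this implies $\sum_jq_j^{p+2}\ge b\,n^{-p/2}E^{1+p/2}$. By (21), that event has probability at most $CK^{p/2}E^{-1-p/2}$, and (18) finishes the proof. ∎

**Proof of Proposition 2.** The upper bound follows from $\langle\mathcal Z_K\rangle\le e^{\Gamma_c(A)}$. For the lower bound we may assume $\Xi(c)>0$.

*Control of all types.* Fix the frame and $t\ge N^{-1/8}$. Write $J_k=A-XS_k^{1/2}$, with $X$ a standard Gaussian matrix. By Proposition 1, $\Psi_t(J_k)$ is $\sqrt{c/t}$-Lipschitz in $X$. Its mean is thus within $c/t$ of
$$\tfrac12\ln\langle e^{2\Psi_t(J_k)}\rangle=\Psi(A,S_k+tI/N).$$
A deviation from this value by more than $N^{3/4}$ has probability at most $2e^{-bN^{11/8}}$. Since $\langle M_k^2\rangle\le e^{CN}$, (15) and Cauchy–Schwarz show that with high probability
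$$\big|\Psi_t(A')-\Psi(A,S_k+tI/N)\big|\le N^{3/4}\quad\text{for every }k\text{ and every type }A'\text{ in generation }k.\tag{22}$$
We shall use this for three values of $t$. For a regular frame, $NS_k=(ck/K)I+o(h)$ in norm.

*Initial growth.* The function $\Xi$ is nondecreasing and convex in $\ln t$, hence continuous. Choose $s<c$ with $\Xi(s)>0$ as small as we please. Since $\Xi(0+)=0$, convexity of $\Gamma_t$ in $\ln t$ gives, for large $N$,
$$\Psi_{t'}(A)-\Psi_t(A)\ge bN(t'-t)\qquad(s\le t<t'\le c).$$

Starting at generation $\lceil Ks/c\rceil$, run $\lceil\ln^2N\rceil$ rounds of $n$ generations each. They end at a generation $k_1$ with $ck_1/K\to s$. By (22), every type in these generations satisfies
$$\Gamma_{h/2}(A')\ge\Psi_{h/2}(A')-\Psi_{h/4}(A')\ge bNh/5-2N^{3/4}\ge E.$$
By Lemma 4 and Markov's inequality, at least half of the individuals branch during a given round, except with probability $2N^{-\delta}$. An individual that branches leaves at least three descendants, so the population then at least doubles. Thus $\mathcal Z_{k_1}\ge2^{\ln^2N}$ with high probability.

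*Final growth.* Condition on the whole frame and on generation $k_1$. The subtrees are then independent. Fix $0<\varepsilon<c-s$. For a regular frame, $S_K-S_{k_1}\ge(c-s-\varepsilon)I/N$. By (22), every type in generation $k_1$ satisfies
$$\Gamma_{c-s-\varepsilon}(A')\ge\Psi_{c-s-\varepsilon}(A')-\Psi_{h/4}(A')=N\big[\Xi(c-\varepsilon)-\Xi(s)+o(1)\big].$$
By Lemma 3, each subtree attains this exponential rate with probability at least $N^{-C}$. With high probability, one of the $2^{\ln^2N}$ subtrees does so. Let $\varepsilon\to0$ and then $\Xi(s)\to0$. ∎

### 4.4 Intermediate complexities

**Proof of Corollary 4.** Values outside the interval are excluded by $\mathcal N_{\rm tot}\ge1$ and $\langle\mathcal N_{\rm tot}\rangle\le e^{\Gamma_c(D)}$. Theorem 3 gives both endpoints.

Write an interior value as $\Xi_{\rm tot}(c)-\Xi_{\rm tot}(c_1)$, with $0<c_1<c$. Use two independent frames in succession. The first has strength $c_1$, with $\kappa$ so large that the bound in Theorem 3(a) tends to zero. The second has strength $c-c_1$ and $\kappa=2$.

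With high probability, the first block leaves one individual, whose type satisfies $A^TA=Y^TY$, where $Y$ is the final matrix of Section 4.2. By (22), $\Psi_t(A)=\Psi_{c_1+t}(D)+o(N)$ for each $t>0$. By Cauchy–Binet, $|\det A|$ is at least the absolute determinant of the upper square block of $Y$. Hence (4) gives $\ln|\det A|\ge\Psi_{c_1}(D)-o(N)$. The reverse inequality follows from $\ln|\det A|\le\Psi_t(A)$ with $t$ small. Therefore, in probability,
$$\Gamma_t(A)/N\to\Xi_{\rm tot}(c_1+t)-\Xi_{\rm tot}(c_1).$$

Apply Proposition 2 to the second block, conditionally on $A$, along subsequences where this convergence is almost sure. The proof of Lemma 1 also covers the two successive frames. Fixing typical frames gives the required Gaussian fields. ∎

## 5. Conclusion

The covariances (2) determine the mean number of equilibria of every index, but they give no lower bound on the typical number beyond $\mathcal N_{\rm tot}\ge1$. The results of [5] therefore cannot be upgraded to typical counts without a further hypothesis on spatial correlations. This applies to every tensor realised by an admissible field, so it also limits what one-point Kac–Rice data can say about the scattering problem [6].

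For the ridge fields (7) with gapped rates, the change occurs at $N^{3+o(1)}$ scales. We have not determined the threshold for the isotropic fields of Theorem 2, nor the behaviour at $\kappa=3$. For power-law rates, Theorem 3 leaves open the range $3\le\kappa\le3+2/\eta$.

## Appendix A. Derivation of Proposition 1

Multiplication by $\Sigma^{-1/2}$ reduces (3) and (4) to $\Sigma=I$. Singular $\Sigma$ follows by approximation.

For (3), we may take $A$ diagonal. Expand $\det(A+B)$ in the principal minors of $B$. They are orthogonal in $L^2$, and a minor of size $k$ has second moment $k!=\int_0^\infty u^ke^{-u}du$. This proves (3).

Put $\psi_t(A)=\Psi(A,tI)$. Let a bar denote the average over $u>0$ with weight proportional to $e^{-u}\det(A^TA+tu)$. Then $\nabla\psi_t=\overline{A(A^TA+tu)^{-1}}$, so
$$\|\nabla\psi_t\|_2^2\le\overline{{\rm Tr}(A^TA+tu)^{-1}}=\frac1t\,\overline{\partial_u\ln\det(A^TA+tu)}\le\frac1t.$$
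The last step is an integration by parts. This is the Lipschitz bound.

For (4), let $B_t$ be a standard matrix Brownian motion and let $0<s\le1/4$. The process $\exp[2\psi_{1-t}(A+B_t)]$ is a martingale. With $A_1=A+B_{1-s}$, Itô's formula gives
$$\psi_s(A_1)=\psi_1(A)+\mathcal M-[\mathcal M],\qquad\mathcal M=\int_0^{1-s}\nabla\psi_{1-t}\cdot dB_t.$$
The quadratic variation $[\mathcal M]$ is at most $\ln(1/s)$. Hence $e^{\psi_s(A_1)}\ge s^2e^{\psi_1(A)}$, except with probability $\sqrt s$.

Next, $\|A_1^{-1}\|_2^2=\sum_jd_j^{-2}$, where $d_j$ is the distance from column $j$ to the span of the others. Since $P(d_j\le y)\le Cy$, we have $\|A_1^{-1}\|_2\le s^{-1/4}$, except with probability $CN^{3/2}s^{1/4}$.

Given such an $A_1$, the ratio $\det(A+B_1)/\det A_1$ has mean one. By (3), its second moment is
$$e^{2\psi_s(A_1)}/(\det A_1)^2\le(1-\sqrt s)^{-1}\le1+2\sqrt s.$$
By Chebyshev's inequality, the ratio exceeds $1/2$, except with probability $8\sqrt s$.

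Altogether, $|\det(A+B_1)|>\frac13s^2e^{\psi_1(A)}$, except with probability $CN^{3/2}s^{1/4}$. Taking $x=s^2/3$ proves (4), which is trivial for larger $x$. ∎

## Appendix B. Some properties of the branching process

**Proof of Lemma 1.** Let $F_k$ be the map $F$ built from the first $k$ terms of (7). Let $x_i$ be the zeros of $F_{k-1}$, and $A_i$ their Jacobians.

We first check that the numbers $w_k\cdot x_i$ are almost surely distinct. For $k\le N$, this holds because $w_k$ has a conditional density by (17). For $k>N$, the previous vectors span $\mathbb R^N$, so $(F_{k-1}(x),F_{k-1}(y))$ is a nondegenerate Gaussian vector for $x\ne y$. Bulinskaya's lemma [19, Proposition 6.11] states that a $C^1$ random map from dimension $d-1$ to dimension $d$, with locally bounded one-point densities, almost surely has no zero. We apply it on the set $\{x\neq y,\ w_k\cdot(x-y)=0\}$.

Now condition on the frame and on $F_{k-1}$, and let $\ell=\ell_k\to0$. The zeros are nondegenerate and $F_{k-1}$ grows linearly, so $|F_{k-1}(x)|\ge b\min_i|x-x_i|$. Write a zero of $F_k$ as $x_i+\ell y$, with $x_i$ nearest. Then
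$$b|y|\le|\boldsymbol\gamma^{(i)}(w_k\cdot y)|,\qquad\boldsymbol\gamma^{(i)}=\boldsymbol\gamma_k(w_k\cdot x_i/\ell+\cdot).$$
Each $\boldsymbol\gamma^{(i)}$ has the law of $\boldsymbol\gamma_k$ and grows sublinearly, so the largest such $|y|$ is tight.

On bounded sets, the $\boldsymbol\gamma^{(i)}$ are independent for small $\ell$, and $\ell^{-1}F_{k-1}(x_i+\ell y)\to A_iy$ in $C^1$. The limiting equations $A_iy=\boldsymbol\gamma^{(i)}(w_k\cdot y)$ have only nondegenerate solutions. With $u=w_k\cdot y$, they are the offspring equations. Thus the Jacobians at the zeros of $F_k$ converge in law to the children of the $A_i$.

The same nondegeneracy makes the law of the later generations continuous in the types. We may therefore choose $\ell_k$ so that replacing the $k$-th branching step by the $k$-th term of the field changes the law of the final count by at most $1/(NK)$. Dominated convergence handles the conditioning. Summing over $k$ proves the lemma. ∎

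**Proof of Lemma 2.** Put $M=1-r\cdot\chi$. Exactly $(\nu-1)/2$ children have $\det A'/\det A<0$. Hence
$$\langle\nu;\nu>1\rangle\le3\langle M^-\rangle\le3\langle(r\cdot\chi)^4\rangle=9\theta^4.$$

Let $u_j=ju_1$, with $u_1$ larger than the range of the covariance of $\gamma$. Each of the independent events $\{\gamma(u_{2j-1})<0,\ \gamma(u_{2j})>u_{2j}/\theta\}$ forces at least three solutions of $u=\theta\gamma(u)$. The first event proves the second claim. Those with $u_{2j}\le\theta$ give $P(\nu=1)\le Ce^{-b\theta}$.

The expectation in the third claim is at most $\langle M^2\rangle=1+\theta^2$. By Cauchy–Schwarz, it is also at most $[\langle|M|^3\rangle P(\nu=1)]^{1/2}\le C$. ∎

**Proof of Lemma 3.** By (8), formula (15) can also record family sizes. On its right side, the $k$-th family has size $\nu_k$, the number of solutions of $u=r_k\cdot(\boldsymbol\gamma_k(u)-\boldsymbol\gamma_k(0))$. Here $r_k=J_{k-1}^{-T}w_k$, $\theta_k=|r_k|$ and $\chi_k=\boldsymbol\gamma_k'(0)$.

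The process $(\gamma(u)-\gamma(0))/u$ has standard deviation comparable to $(1+|u|)^{-1}$. Its derivative has standard deviation at most $C(1+|u|)^{-1}$. By Rice's formula, its crossings of the level $1/\theta$ have intensity at most $Ce^{-bu^2/\theta^2}$. Thus
$$\langle\nu_k\mid J_{k-1}\rangle\le1+C\theta_k.\tag{23}$$

Put $\sigma_k=\langle M_k^2\rangle^{1/2}\ge1$ and $\bar{\mathcal Z}=\langle\mathcal Z_n\rangle=\langle|M_n|\rangle\ge1$. By (4), $\bar{\mathcal Z}\ge bN^{-12}\sigma_n$. Let $V_k(A')$ be the mean number of descendants in generation $n$ of a type $A'$ in generation $k$. Then
$$V_k(J_k)=\langle|M_n|\mid J_k\rangle/|M_k|.$$

For $L\ge1$, call an individual of generation $k\ge1$ *light* if $V_k\le L^2\bar{\mathcal Z}/\sigma_k$ and its family has at most $L^3\sigma_k$ members. By (4) and Markov's inequality, the following hold for all $k$, except with probability $CnN^{3/2}L^{-1/8}$:
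$$|M_k|\ge1/L,\qquad\langle|M_n|\mid J_k\rangle\le L\bar{\mathcal Z},\qquad(1+\theta_k^2)M_{k-1}^2=\langle M_k^2\mid J_{k-1}\rangle\le L^2\sigma_k^2.$$
They imply the required bound on $V_k$, and also $\theta_k\le L^2\sigma_k$. By (23), the whole line $(J_k)$ is light, except with probability $CnN^{3/2}L^{-1/8}$.

Let $\mathcal Z'$ count the individuals of generation $n$ whose whole line is light. Take $L$ to be a large power of $Nn$. Then (15) and Cauchy–Schwarz give
$$\langle\mathcal Z_n-\mathcal Z'\rangle\le\sigma_n\big(CnN^{3/2}L^{-1/8}\big)^{1/2}\le\bar{\mathcal Z}/2.$$

In each family, the sum of $V_k$ over the light members is at most $L^5\bar{\mathcal Z}$. Sorting pairs by the generation in which their lines first differ gives
$$\langle\mathcal Z'^2\rangle\le\bar{\mathcal Z}+nL^5\bar{\mathcal Z}^2.$$
The Paley–Zygmund inequality now yields $P(\mathcal Z'\ge\bar{\mathcal Z}/4)\ge1/[16(1+nL^5)]$, which proves the lemma. ∎
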